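# Hardness of Beating the Trivial Embedding of a Directed Hypergraph on a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** Any $m$ directed hyperedges of unit weight can be embedded on a bidirected cycle with congestion at most $\lceil m/2\rceil$, by sending half of them in each direction. We prove that, when the number of sinks is unrestricted, it is NP-hard to improve on this bound by one unit even if the optimum is at most $m/2-\varepsilon\log_2 m$, for any fixed $0<\varepsilon<1/24$. An analogous result holds on undirected cycles, and the natural linear program has a logarithmic additive integrality gap in both models. The logarithmic order is optimal: on every mixed cycle, with weights at most $D$, we find in polynomial time an embedding of congestion $OPT+O(D\log(2+OPT/D))$. For unit weights on an undirected cycle of length polynomial in $m$, and small fixed $\varepsilon$, half of a promised saving of $\varepsilon\log_2m$ can be recovered in time $\exp(m^{1-\Omega(\varepsilon)})$, while recovering any of it needs time $\exp(m^{1-O(\varepsilon)})$ under the Exponential Time Hypothesis. Finally, exact solution of the unweighted bidirected problem is NP-hard with at most two sinks per hyperedge. This answers a question of Li, Li, Li and Zhu.

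**Keywords** Mixed cycle; Directed hypergraph embedding; Hardness of approximation; Integrality gap; LP-rounding

## 1 Introduction

Multicast routing in a ring network can be modeled by embedding the hyperedges of a hypergraph on a cycle, with the aim of minimizing the largest congestion of a link. For undirected cycles and unit weights, Ganley and Cohoon [7] showed that this problem is NP-hard, and Deng and Li [6] found a polynomial time approximation scheme (PTAS). For arbitrary weights, Ho and Lee [9] obtained the ratio $1.5+\varepsilon$.

Li and Wang [13] gave a PTAS for unit-weight directed hyperedges on a bidirected cycle, the DHEC problem. Li, Li, Li and Zhu [12] introduced the common generalization to weighted directed hyperedges on a mixed cycle, the WDHEMC problem. They gave algorithms with ratios 2 and 3, and a PTAS for hyperedges with one sink. They recorded that the NP-hardness of DHEC was open, and asked whether it has a polynomial algorithm.

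Much more is known when every hyperedge has one sink. DHEC is then polynomial, by Wilfong and Winkler [21]. On an undirected cycle with largest weight $D$ and fractional optimum $L^*$, Schrijver, Seymour and Winkler [18] achieved congestion $L^*+\frac32D$. The constant was lowered by Skutella [19] and Däubel [5], and recently to $\frac54$ by Unda [20]. To our knowledge, no earlier result excluded a guarantee $L^*+O(D)$ for general hyperedges.

In this paper we determine the order of the best additive guarantee. Let $m$ be the number of hyperedges and $n$ the length of the cycle. Logarithms have base 2.

1. For DHEC and fixed $0<\varepsilon<1/24$, it is NP-hard to distinguish $OPT\le m/2-\varepsilon\log m$ from $OPT=m/2$. For unit weights on an undirected cycle, it is NP-hard to distinguish $OPT\le m-2\varepsilon\log m$ from $OPT=m$. The larger value is, in each case, attained by an embedding that ignores the input. Unconditionally, $OPT-L^*$ can be $\Omega(\log m)$. These instances have many sinks per hyperedge.
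2. For WDHEMC, congestion $L^*+O(D\log(2+L^*/D))$ is attainable in polynomial time. Hence, unless P = NP, the best polynomial-time additive error for DHEC is $\Theta(\log OPT)$.
3. Under the Exponential Time Hypothesis (ETH), the problems in item 1 cannot be solved in time $2^{o(m^{1-24\varepsilon})}n^{O(1)}$. The undirected one can be solved in time $(nm)^{O(m^{1-\varepsilon/1000})}$.
4. DHEC is NP-hard with at most two sinks per hyperedge, so the result of [21] is best possible in the number of sinks unless P = NP.

Our basic gadget is an interval representation of a non-2-colorable hypergraph of Pálvölgyi [17] (see also [16, Section 2]), whose discrepancy is discussed by Matoušek [14]. The new steps are to compose copies of it into a reduction that keeps a $k$-versus-zero gap at size $2^{O(k)}$ per clause, and to transfer this gap to the cycle. Covering points by one interval from each of several pairs was shown NP-hard, without such a gap, by Arkin et al. [1]. Related in spirit are the nested intervals of Chuzhoy and Naor [4] and the additive hardness of Olver and Zenklusen [15] for chain-constrained spanning trees. Our rounding adapts the methods of Beck and Fiala [2], Karmarkar and Karp [11], and Bohus [3].

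Section 2 fixes the notation. Section 3 proves the lower bounds, and Section 4 gives the two algorithms. Section 5 treats two sinks, and Section 6 lists some remaining questions.

## 2 Preliminaries

A *mixed cycle* has vertices $1,\dots,n$ in clockwise order, read modulo $n$. *Position* $i$ lies between vertices $i$ and $i+1$. It carries either one undirected link or two opposite directed links. The cycle is *undirected* or *bidirected* if all positions are of the first or of the second kind, respectively. The *arc* $[a,b)$ consists of the positions $a,a+1,\dots,b-1$, and is empty if $a=b$.

A directed hyperedge $(u,S)$ has a source $u$, a nonempty set $S\not\ni u$ of sinks, and a positive weight. It is a *broadcast* if every vertex other than $u$ is a sink. The vertices of $S\cup\{u\}$ cut the cycle into arcs, called the *gaps* of the hyperedge. To embed the hyperedge, we *omit* one gap $[a,b)$, and use $[u,a)$ clockwise and $[b,u)$ counterclockwise.

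Gaps of different hyperedges are treated as different objects. A gap $g$ has the weight $w_g$ of its hyperedge, and a variable $x_g$ indicating that it is omitted. Let $c_i^+$ and $c_i^-$ be the sums of $w_gx_g$ over the gaps whose embeddings use position $i$ clockwise and counterclockwise, respectively. The integer program of [12] is

$$
\begin{array}{rll}
\min & B & \\
\text{s.t.} & c_i^+\le B,\quad c_i^-\le B & \text{for each bidirected position } i,\\
& c_i^++c_i^-\le B & \text{for each undirected position } i,\\
& \sum_{g\text{ a gap of }h}x_g=1 & \text{for each hyperedge } h,\\
& x_g\in\{0,1\} & \text{for each gap } g.
\end{array}
$$

Its value is $OPT$, and $L^*$ is the value of its linear relaxation. For unit weights,

$$c_i^++c_i^-=m-\sum_{g\ni i}x_g. \tag{1}$$

In particular $OPT\le m$. A hyperedge can be sent entirely in one direction by omitting a gap next to its source. Thus $OPT\le\lceil m/2\rceil$ for DHEC.

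We use ETH in the following form, given by the sparsification lemma [10]: satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.

## 3 Lower Bounds for the Unweighted Problems

A *two-track system* consists of two disjoint linearly ordered sets $T^0,T^1$ of *points*, and a set of *items*. For $s=0,1$, each item $\omega$ has a nonempty interval $I^s(\omega)\subsetneq T^s$, which carries a sign $+$ or $-$.

A *selection* $\sigma$ maps the items to $\{0,1\}$ and selects the intervals $I^{\sigma(\omega)}(\omega)$. It is a *cover* if every point lies in a selected interval. It is a *balanced $k$-cover* if every point lies in at least $k$ selected intervals of each sign.

We begin with a system, called the *switch*, that can cover either track many times but cannot cover both tracks once.

**Lemma 1.** For each $k\ge1$ there is a two-track system with tracks $P^0,P^1$ of equal size $p\le16^k/4$, with $2p-1$ items, and with intervals $J^s(\omega)$, such that:

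(a) every point of $P^s$ lies in exactly $k$ intervals $J^s(\omega)$ of each sign;

(b) no selection is a cover.

**Proof.** The items are the binary words, including the empty word, in which each letter occurs fewer than $2k$ times. Let $P^s$ consist of the words that end in $s$, contain $s$ exactly $2k$ times, and contain $1-s$ fewer than $2k$ times. The items and the points are the internal nodes and the leaves of a full binary tree of depth $4k-1$. This gives the counts.

Order $P^s$ lexicographically, and let $J^s(\omega)$ be the interval of words in $P^s$ that begin with $\omega s$. It contains a word $\omega s\cdots s$. It is not all of $P^s$, since $P^s$ has words beginning with either letter. Give it the sign $+$ if $s$ occurs an even number of times in $\omega$, and $-$ otherwise.

A word of $P^s$ lies in one interval for each of its $2k$ letters $s$, and the signs of these intervals alternate. This proves (a).

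For (b), let $\sigma$ be a selection. Start with the empty word, and append $1-\sigma(\omega)$ as long as the current word $\omega$ is an item. We reach a point of some $P^s$. If it lies in $J^s(\omega)$, then the letter appended to $\omega$ was $s$. Hence $\sigma(\omega)=1-s$, and this interval is not selected. □

In the next reduction, each variable has a switch. We do not know which point that switch will leave uncovered, so we attach further switches to all of its points and build each clause for all combinations of outcomes. As a clause has only three variables, this costs a fixed power of $p$.

**Lemma 2.** Given a 3-CNF formula with $M$ clauses and an integer $k\ge1$, we can construct, in time polynomial in $M$ and $2^k$, a two-track system with $N\le2^{24k}M/4$ items and at most $2N$ points. It has a balanced $k$-cover if the formula is satisfiable, and no cover otherwise.

**Proof.** For each variable $y$, introduce a variable $y'$, replace $\neg y$ by $y'$, and then add the clauses $y\vee y'$ and $\neg y\vee\neg y'$. Satisfiability is unchanged. There are now at most $6M$ variables and $7M$ clauses. Repeating variables if necessary, each clause has a *type* $s\in\{0,1\}$ and says that at least one of three variables $y_1,y_2,y_3$ has value $s$. Every variable occurs in clauses of both types.

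*The points.* Let $C$ be a clause of type $s$ on $y_1,y_2,y_3$. An *address* of $C$ is a sequence of one of the forms

$$(C,q_1),\qquad(C,q_1,r_1,q_2),\qquad(C,q_1,r_1,q_2,r_2,q_3),$$

where $q_i\in P^s$ and $r_i\in P^{1-s}$. For an address $\alpha$ of the $i$th form, put $y(\alpha)=y_i$ and $q(\alpha)=q_i$. The clause contributes:

- to $T^s$, a *variable point* $(y(\alpha),q(\alpha),\alpha,t)$ for each address $\alpha$ of $C$ and each $t\in P^s$;
- to $T^{1-s}$, a *clause point* $(C,q_1,r_1,q_2,r_2,q_3,r_3)$ for all $q_i\in P^s$ and $r_i\in P^{1-s}$.

On each track, list the variable points lexicographically and then the clause points lexicographically. Here variables, clauses and addresses have arbitrary fixed orders.

*The items.* For every item $\omega$ of the switch, we create the following items.

- For each variable $y$, an item $(y,\omega)$. For $s=0,1$, its interval on $T^s$ consists of all variable points $(y,q,\alpha,t)$ of that track with $q\in J^s(\omega)$.
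- For each address $\alpha$ of a clause of type $s$, an item $(\alpha,\omega)$. Its interval on $T^s$ consists of the points $(y(\alpha),q(\alpha),\alpha,t)$ with $t\in J^s(\omega)$. Its interval on $T^{1-s}$ consists of the clause points that begin with $\alpha$ followed by some $r\in J^{1-s}(\omega)$.

These sets are nonempty intervals. They are proper, since each track has points of both kinds. Each inherits the sign of the interval $J^0(\omega)$ or $J^1(\omega)$ that defines it. The number of items is

$$N\le2p\bigl(6M+7M(p+p^3+p^5)\bigr)\le54Mp^6\le2^{24k}M/4.$$

Each address accounts for $2p-1$ items and at most $2p$ points, so there are at most $2N$ points.

*A satisfying assignment gives a balanced $k$-cover.* Given a satisfying assignment $\tau$, put

$$\sigma(y,\omega)=\tau(y),\qquad\sigma(\alpha,\omega)=1-\tau(y(\alpha)).$$

Consider a variable point $(y,q,\alpha,t)$ of $T^s$. If $\tau(y)=s$, all items $(y,\omega)$ select track $s$, and we apply Lemma 1(a) to $q$. Otherwise all items $(\alpha,\omega)$ select track $s$, and we apply it to $t$.

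Consider a clause point $(C,q_1,\dots,r_3)$, where $C$ has type $s$. Choose $i$ with $\tau(y_i)=s$, and let $\alpha$ be the initial part of the point ending at $q_i$. All items $(\alpha,\omega)$ select track $1-s$, and we apply Lemma 1(a) to $r_i$.

*A cover gives a satisfying assignment.* Let $\sigma$ be a cover. For each variable $y$, the map $\omega\mapsto\sigma(y,\omega)$ is a selection of the switch. By Lemma 1(b), it misses a point $q_y$ of some track $P^{s_y}$. Put $\tau(y)=1-s_y$.

Suppose that $\tau$ violates a clause $C$ of type $s$ on $y_1,y_2,y_3$. Then $s_{y_i}=s$ for all $i$. Put $q_i=q_{y_i}$.

Let $\alpha$ be any address of $C$ of the $i$th form that ends in $q_i$. The points $(y_i,q_i,\alpha,t)$, for $t\in P^s$, can be covered only by items $(y_i,\omega)$ and $(\alpha,\omega)$. The former miss them, by the choice of $q_i$. So the selection $\omega\mapsto\sigma(\alpha,\omega)$ covers all of $P^s$. By Lemma 1(b), it misses some point $r(\alpha)\in P^{1-s}$.

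Define successively

$$r_1=r(C,q_1),\qquad r_2=r(C,q_1,r_1,q_2),\qquad r_3=r(C,q_1,r_1,q_2,r_2,q_3).$$

The clause point $(C,q_1,r_1,q_2,r_2,q_3,r_3)$ can be covered only by items of these three addresses, and all of them miss it. This is a contradiction. □

We now move to the cycle. The sign of an interval will specify the direction in which it saves a unit of congestion.

**Lemma 3.** From a two-track system with $N$ items, we can construct in polynomial time $m=4N$ distinct unit-weight directed hyperedges on a cycle that has one *block* of $2m+1$ positions for each point, such that:

(a) For every selection there is an embedding with the following property. If a point lies in $k^+$ selected intervals of sign $+$ and $k^-$ of sign $-$, then $c_i^+\le m/2-k^+$ and $c_i^-\le m/2-k^-$ throughout its block.

(b) If there is no cover, every embedding has a position with $c_i^++c_i^-=m$.

**Proof.** Place the blocks clockwise, first in the order of $T^0$ and then in the order of $T^1$. Fix an item. Its intervals become disjoint arcs $[a_0,b_0)$ and $[a_1,b_1)$. Let $z_s=b_s$ if its interval on $T^s$ has sign $+$, and $z_s=a_s$ otherwise. Let $u$ be an inner vertex of a block outside both arcs. Then $u\ne z_0,z_1$.

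Create a *main* hyperedge with source $u$, whose sinks are all other vertices except the inner vertices of the two arcs. Its gaps are these two arcs and single positions. Also create three broadcasts, with sources $z_0$, $z_1$ and $u$.

To make all hyperedges distinct, delete from each one a sink that is an inner vertex of the block containing its item's $u$, using different vertices for different hyperedges. There are at least $2m-1\ge m$ choices each time. Each hyperedge is then identified by its unique gap of length two. Deleting sinks only shortens the paths needed, so we may prove (a) before the deletion.

(a) Suppose that the item selects track $s$. The main hyperedge omits $[a_s,b_s)$, and the broadcast from $z_s$ omits $[u,u+1)$. Together they use

$$[u,a_s)\text{ and }[z_s,u)\text{ clockwise},\qquad[b_s,u)\text{ and }[u+1,z_s)\text{ counterclockwise}.$$

In each direction the two arcs are disjoint. If $z_s=b_s$, both clockwise arcs avoid $[a_s,b_s)$. If $z_s=a_s$, both counterclockwise arcs avoid it.

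Write $z=z_{1-s}$. The broadcast from $u$ omits $[z,z+1)$, and the broadcast from $z$ omits $[u,u+1)$. These two also use each position at most once in each direction.

Thus the item contributes at most 2 to every $c_i^+$ and $c_i^-$, and at most 1 on its selected arc in the direction of the sign. Summing over the $m/4$ items proves (a).

(b) Given an embedding, let an item select track 1 if its main hyperedge omits $[a_1,b_1)$, and track 0 otherwise. Some point is not covered. Its block can meet only omitted gaps of length at most two, and these contain at most $2m$ positions in total. So one position of the block lies in no omitted gap, and (1) applies. □

**Theorem 1.** Given a 3-CNF formula with $M$ clauses and an integer $k\ge1$, we can construct, in time polynomial in $M$ and $2^k$, a unit-weight directed hypergraph with $m\le2^{24k}M$ hyperedges and $O(m^2)$ vertices whose optimum satisfies:

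| | bidirected cycle | undirected cycle |
|---|---|---|
| satisfiable formula | $OPT\le m/2-k$ | $OPT\le m-2k$ |
| unsatisfiable formula | $OPT=m/2$ | $OPT=m$ |

**Proof.** Apply Lemma 3 to the system of Lemma 2. Part (a) gives the first row. Part (b) and the trivial upper bounds of Section 2 give the second, since $m$ is even. □

**Theorem 2.** Fix $0<\varepsilon<1/24$. For unit weights and an unrestricted number of sinks, it is NP-hard to distinguish

- $OPT\le m/2-\varepsilon\log m$ from $OPT=m/2$ on bidirected cycles;
- $OPT\le m-2\varepsilon\log m$ from $OPT=m$ on undirected cycles.

Under ETH, neither problem can be solved in time $2^{o(m^{1-24\varepsilon})}n^{O(1)}$.

**Proof.** For $M\ge2$, apply Theorem 1 with $k=\lceil\varepsilon\log M/(1-24\varepsilon)\rceil$. The construction takes time polynomial in $M$, and

$$\varepsilon\log m\le\varepsilon\log M+24\varepsilon k\le k.$$

This proves NP-hardness. Moreover $m\le2^{24}M^{1/(1-24\varepsilon)}$, so $m^{1-24\varepsilon}=O(M)$. An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(M)}$. □

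**Corollary 1.** Unless P = NP, no polynomial algorithm for DHEC guarantees congestion at most $OPT+\frac1{25}\log OPT$. Under ETH, no $(1+\delta)$-approximation scheme for DHEC runs in time $2^{o(1/\delta)}(nm)^{O(1)}$.

**Proof.** For the first claim, use Theorem 2 with $1/25<\varepsilon<1/24$, and $OPT\le m$. For the second, use Theorem 1 with $k=1$, and take $\delta=1/m$. □

The switch alone gives an unconditional limit on LP-rounding.

**Theorem 3.** For each $k\ge1$ there is a unit-weight directed hypergraph with $m\le2\cdot16^k$ hyperedges such that $OPT-L^*\ge k/2$ on the bidirected cycle and $OPT-L^*\ge k$ on the undirected cycle.

**Proof.** Apply Lemma 3 to the switch. It has no cover, so the two optima are $m/2$ and $m$. Average the embeddings that correspond to the two constant selections. By Lemma 1(a), this fractional solution has $c_i^+,c_i^-\le m/2-k/2$ at every position. □

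**Remark.** Corollary 2 of [12] states that embedding each hyperedge with the fewest links has ratio 2 on bidirected cycles. This fails when several sinks are allowed. For $n=7$, take the unit-weight hyperedges $(1,\{2\})$, $(1,\{4\})$ and $(4,\{5,6,7,1,2\})$. Their unique shortest embeddings all use position 1 clockwise, giving congestion 3. Omitting $[2,1)$, $[1,4)$ and $[1,2)$, respectively, gives congestion 1.

## 4 Two Algorithms Matching the Lower Bounds

Both algorithms use the following rounding lemma. Put $\rho(\Lambda)=50+48\log(\Lambda+1)$.

**Lemma 4.** Let variables $x_g\ge0$, with weights $w_g\in[0,1]$, be partitioned into classes, and let the variables of each class sum to 1. Suppose we are given ordered lists of variables such that each variable is in at most five lists and each list has $\sum w_gx_g\le\Lambda$. Then we can find in polynomial time a 0–1 vector $\bar x$, with exactly one 1 in each class, such that every prefix $Q$ of every list satisfies

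$$\Bigl|\sum_{g\in Q}w_g(\bar x_g-x_g)\Bigr|\le\rho(\Lambda).$$

**Proof.** We change the vector in steps. A variable is *split* if its current value lies strictly between 0 and 1, and only split variables may change.

Each list goes through its own sequence of phases. In each phase except the last, the list is cut into consecutive groups, and the weighted sum of every group is held constant. Let $f$ be the current number of split variables in the list.

- In the first phase, we close a group as soon as its weighted sum reaches 1. This gives at most $\Lambda+1$ groups, each of weighted sum at most 2. The phase lasts while $f>12(\Lambda+1)$, and may be empty.
- If a later phase begins with $f=f_0>48$, we use $\lceil f_0/48\rceil\le f_0/24$ groups, each with at most 48 split variables. The phase lasts while $f>f_0/2$.
- If a later phase begins with $f\le48$, it is the last one and imposes no equations.

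Thus a list always imposes at most $f/12$ equations. Suppose that $F>0$ variables are split. The lists impose at most $5F/12$ equations on them. A class with a split variable has at least two, so preserving the class sums takes at most $F/2$ more equations.

There are therefore fewer equations than split variables. We move along a nonzero solution of the homogeneous system until another variable reaches 0 or 1, update the phases, and repeat. Each step fixes a variable. The directions can be chosen as integer vectors of polynomial bit length, and each step multiplies the common denominator of the variables by one of their entries. So the procedure takes polynomial time.

In any phase, a prefix consists of whole groups and part of at most one group. In the first phase, the weighted sum of that part stays in $[0,2]$, so the prefix sum changes by at most 2. In each later phase, including the last, it changes by at most 48. There are at most $1+\log(\Lambda+1)$ later phases, because $f$ starts at no more than $12(\Lambda+1)$ and is halved in each until it is at most 48. □

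Consider an instance of WDHEMC, scaled so that the largest weight is 1. Write each gap as $g=[a_g,b_g)$ with $a_g,b_g\in\{1,\dots,n\}$. Let $g^*$ be the gap of the same hyperedge that contains position $n$, and call $g$ *ordinary* if $g\ne g^*$. The embedding that omits an ordinary gap $g$ uses position $n$ in exactly one direction. Put $d_g=1$ if this direction is clockwise, and $d_g=0$ otherwise.

*Algorithm* ***Prefix Rounding***

*Step 1.* Compute an optimal solution $x$ of the linear relaxation.

*Step 2.* Form five lists of all ordinary gaps, sorted by $a_g$, $b_g$, $a_{g^*}$, $b_{g^*}$ and $1-d_g$, respectively.

*Step 3.* Round $x$ by Lemma 4, with one class for each hyperedge.

**Theorem 4.** For every instance of WDHEMC with largest weight $D$, Prefix Rounding finds in polynomial time an embedding of congestion at most

$$L^*+7D\rho(2L^*/D)=L^*+O\bigl(D\log(2+L^*/D)\bigr).$$

**Proof.** Let $D=1$. Each list has weighted sum $c_n^++c_n^-\le2L^*$, so Lemma 4 applies with $\Lambda=2L^*$. For $a,b,i\in\{1,\dots,n\}$,

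$$\mathbf 1_{i\in[a,b)}=\mathbf 1_{n\in[a,b)}+\mathbf 1_{a\le i}-\mathbf 1_{b\le i}.$$

Apply this to the two paths of each embedding, and eliminate the variables $x_{g^*}$ using the class equations. We obtain

$$c_i^+=\kappa_i^++\sum_{g\text{ ordinary}}w_gx_g\bigl(d_g-\mathbf 1_{a_g\le i}+\mathbf 1_{a_{g^*}\le i}\bigr),$$

$$c_i^-=\kappa_i^-+\sum_{g\text{ ordinary}}w_gx_g\bigl(1-d_g+\mathbf 1_{b_g\le i}-\mathbf 1_{b_{g^*}\le i}\bigr),$$

where $\kappa_i^\pm$ do not depend on $x$. The first sum is a signed combination of three prefix sums of our lists, and the second of four. Hence each of $c_i^+$, $c_i^-$ and $c_i^++c_i^-$ grows by at most $7\rho(2L^*)$. □

So, unless P = NP, the logarithm in Theorem 2 cannot be replaced by a function of larger order.

We next show that on undirected cycles the factor $2^{O(k)}$ in Theorem 1 also has an algorithmic counterpart. The algorithm receives a unit-weight instance with $OPT\le m-k$, and an integer $\Lambda$ with $1\le\Lambda<m$.

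*Algorithm* ***Guess and Round***

*Step 1.* Enumerate all pairs $(Z,\mathcal F_0)$, where $Z$ is a set of at most $2m/\Lambda$ positions including $n$, and $\mathcal F_0$ is a set of at most $4km/\Lambda$ gaps of distinct hyperedges. Call the maximal arcs disjoint from $Z$ *segments*.

*Step 2.* For each pair, set up a linear system. Each hyperedge with no gap in $\mathcal F_0$ has an idle variable, and a variable for each of its gaps that lies inside a segment. These variables are nonnegative and sum to 1. Require that the gap variables in each segment sum to at most $\Lambda$, and that $\mathcal F_0$ and the gap variables together cover every position at least $k$ times.

*Step 3.* Take a solution of any feasible system and round it by Lemma 4. Use two lists for each segment: its gaps sorted by first position, and its gaps sorted by last position. Omit the chosen gaps and those of $\mathcal F_0$, and embed the idle hyperedges arbitrarily.

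**Theorem 5.** Given a unit-weight instance on an undirected cycle and an integer $k\ge1$ with $OPT\le m-k$, we can find an embedding of congestion at most $m-k/2$ in time $(nm)^{O(1+m/2^{k/2000})}$.

**Proof.** Put $\Lambda=\lfloor2^{k/1000}\rfloor$. Since $7\rho(2\Lambda)\le1022+0.336k$, there is an absolute constant $k_0$ such that $7\rho(2\Lambda)\le k/2$ for all $k\ge k_0$.

*Case 1.* $k<k_0$. Try all embeddings, of which there are at most $n^m$.

*Case 2.* $k\ge k_0$ and $\Lambda\ge m$. Since $L^*\le m-k\le\Lambda$, Theorem 4 gives the required embedding in polynomial time.

*Case 3.* $k\ge k_0$ and $\Lambda<m$. Run Guess and Round. It takes time $(nm)^{O(km/\Lambda)}$, and $k/\Lambda=O(2^{-k/2000})$.

We show that some system is feasible. By (1), the omitted gaps of an optimal embedding cover every position at least $k$ times. Let $\mathcal F$ be a minimal subfamily with this property. No position $i$ lies in more than $2k$ members of $\mathcal F$. Indeed, among the members containing $i$, mark $k$ that reach farthest clockwise and $k$ that reach farthest counterclockwise. An unmarked member containing $i$ could be removed.

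Sort $\mathcal F$ by first position. Let $Z$ consist of $n$ and the first position of every $\Lambda$th member. Then $|Z|\le1+m/\Lambda\le2m/\Lambda$, and each segment contains fewer than $\Lambda$ members of $\mathcal F$. Let $\mathcal F_0$ consist of the members meeting $Z$, so that $|\mathcal F_0|\le2k|Z|\le4km/\Lambda$. For this pair, $\mathcal F\setminus\mathcal F_0$ gives a feasible solution.

In Step 3, positions of $Z$ are covered by $\mathcal F_0$ alone and lose nothing. At any other position, the coverage by gap variables is the difference of two prefix sums. It therefore falls by at most $2\rho(\Lambda)\le k/2$. Now (1) gives the bound. □

Taking $k=\lceil2\varepsilon\log m\rceil$, we solve the undirected problem of Theorem 2 in time $(nm)^{O(m^{1-\varepsilon/1000})}$. Under ETH, its complexity on cycles of length $O(m^2)$ is therefore $\exp(m^{1-\Theta(\varepsilon)})$.

## 5 NP-hardness of the Special Version with Two Sinks

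We first show that link capacities can be simulated by hyperedges with one sink.

**Lemma 5.** Suppose we are given $B\ge2$ unit-weight hyperedges on a bidirected cycle, and a capacity in $\{0,\dots,B\}$ for each directed link. By subdividing positions and adding distinct unit-weight hyperedges with one sink, we can construct in polynomial time an instance that has $OPT\le B$ if and only if the given hyperedges can be embedded within the capacities.

**Proof.** Subdivide each position into a path of $4B^2+1$ positions, with consecutively numbered vertices. Consider one direction of such a path, with capacity $\kappa$. For each $\ell=1,\dots,B-\kappa$, cut the path at its inner vertices congruent to $\ell$ modulo $B$. For each resulting piece, add a *filler* hyperedge from one end to the other, in the direction considered. The fillers are distinct, and each piece has at most $B$ positions.

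If all fillers follow their pieces, they add exactly $B-\kappa$ to each link of capacity $\kappa$. This proves one implication.

Conversely, take an embedding of congestion at most $B$, and fix two positions in different paths. A filler that does not follow its piece uses one of the four directed links at these positions. Hence there are at most $4B$ such fillers, and their pieces contain at most $4B^2$ positions. Every path thus has a position at which the fillers contribute at least $B-\kappa$ in each direction, for the capacity $\kappa$ of that direction. The load of the given hyperedges is constant along the path, so it is at most $\kappa$. □

**Theorem 6.** DHEC is NP-hard even if every hyperedge has at most two sinks.

**Proof.** We reduce from Numerical 3-Dimensional Matching, which is NP-complete [8]. We are given three lists of integers $(\alpha_i)$, $(\beta_j)$, $(\gamma_l)$, each of length $r\ge2$, with total sum $rK$. We must decide whether they can be split into $r$ triples of sum $K$, each with one entry from each list.

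Sort $\alpha$ and $\gamma$ in nondecreasing order and $\beta$ in nonincreasing order. Take a cycle with vertices $p_1,\dots,p_r,q_1,\dots,q_r,t_1,\dots,t_r$ in clockwise order. For each $(i,j,l)$ with $\alpha_i+\beta_j+\gamma_l=K$, create the hyperedge $(p_i,\{q_j,t_l\})$. Let $B$ be their number. We may assume $B\ge r$, since otherwise there is no solution.

For $\nu=1,\dots,r$, assign the following capacities, and give capacity $B$ to all other links:

- clockwise, $\nu$ at position $p_\nu$ and $r-\nu$ at position $q_\nu$;
- counterclockwise, $B-r$ at position $q_r$ and $B-r+\nu$ at position $t_\nu$.

The clockwise capacity 0 at $q_r$ prevents any hyperedge from omitting $[t_l,p_i)$. Let $X$ be the set of triples whose hyperedges omit $[q_j,t_l)$; the others omit $[p_i,q_j)$. The clockwise link at $p_r$ has load $|X|$, and the counterclockwise link at $q_r$ has load $B-|X|$. Their capacities force $|X|=r$. The remaining capacities then say exactly that, for every $\nu$,

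$$\#\{(i,j,l)\in X:i\le\nu\}\le\nu,\qquad\#\{(i,j,l)\in X:j>\nu\}\le r-\nu,\qquad\#\{(i,j,l)\in X:l\le\nu\}\le\nu. \tag{2}$$

A solution of the matching problem satisfies (2) with equality.

Conversely, let $|X|=r$ and suppose (2) holds. Let $i_\nu$, $j_\nu$ and $l_\nu$ be the $\nu$th smallest first, second and third coordinates in $X$, counted with multiplicity. Then $i_\nu\ge\nu$, $j_\nu\le\nu$ and $l_\nu\ge\nu$. Therefore

$$\alpha_{i_\nu}\ge\alpha_\nu,\qquad\beta_{j_\nu}\ge\beta_\nu,\qquad\gamma_{l_\nu}\ge\gamma_\nu.$$

Summed over these $3r$ inequalities, both sides equal $rK$, so all are equalities. The triples of $X$ thus use exactly the three given multisets of values, and yield a solution. Lemma 5 completes the reduction. □

## 6 Conclusion

We have shown that the unweighted directed hypergraph embedding problem is NP-hard already with two sinks per hyperedge. With unrestricted sinks, its best polynomial-time additive error is $\Theta(\log OPT)$ unless P = NP, and the lower bound applies even to the task of beating the trivial embedding.

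Two questions remain. The constants in our logarithmic bounds are far apart: do the integrality gap and the hardness threshold have the same leading constant? Also, Theorem 5 is proved only for undirected cycles, because it discards surplus gaps that may be needed to balance the two directions. Does a promise $OPT\le m/2-k$ allow a similar running time on bidirected cycles?

## References

[1] E.M. Arkin, A. Banik, P. Carmi, G. Citovsky, M.J. Katz, J.S.B. Mitchell, and M. Simakov. Choice is hard. *Proceedings of ISAAC*, 318-328, 2015.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1), 1-8, 1981.

[3] G. Bohus. On the discrepancy of 3 permutations. *Random Structures and Algorithms*, 1(2), 215-220, 1990.

[4] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53(5), 707-721, 2006.

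[5] K. Däubel. An improved upper bound for the ring loading problem. arXiv:1904.02119, 2019.

[6] X. Deng and G. Li. A PTAS for embedding hypergraph in a cycle. *Proceedings of ICALP*, 433-444, 2004.

[7] J.L. Ganley and J.P. Cohoon. Minimum-congestion hypergraph embedding in a cycle. *IEEE Transactions on Computers*, 46(5), 600-602, 1997.

[8] M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] H. Ho and S. Lee. Improved approximation algorithms for weighted hypergraph embedding in a cycle. *SIAM Journal on Optimization*, 18(4), 1490-1500, 2007.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 512-530, 2001.

[11] N. Karmarkar and R.M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of FOCS*, 312-320, 1982.

[12] J. Li, W. Li, J. Li, and J. Zhu. Approximation algorithms for embedding a weighted directed hypergraph on a mixed cycle. *Proceedings of the Eighth International Symposium on Operations Research and Its Applications (ISORA)*, 2009.

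[13] K. Li and L. Wang. A polynomial time approximation scheme for embedding a directed hypergraph on a ring. *Information Processing Letters*, 97, 203-207, 2006.

[14] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proceedings of the American Mathematical Society*, 141(2), 451-460, 2013.

[15] N. Olver and R. Zenklusen. Chain-constrained spanning trees. *Mathematical Programming*, 167(2), 293-314, 2018.

[16] J. Pach and D. Pálvölgyi. Unsplittable coverings in the plane. *Advances in Mathematics*, 302, 433-457, 2016.

[17] D. Pálvölgyi. Indecomposable coverings with concave polygons. *Discrete and Computational Geometry*, 44(3), 577-588, 2010.

[18] A. Schrijver, P. Seymour, and P. Winkler. The ring loading problem. *SIAM Journal on Discrete Mathematics*, 11(1), 1-14, 1998.

[19] M. Skutella. A note on the ring loading problem. *SIAM Journal on Discrete Mathematics*, 30(1), 327-342, 2016.

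[20] F. Unda. An upper bound of $L^*+\frac54D$ for the ring loading problem. arXiv:2612.08877, 2026.

[21] G. Wilfong and P. Winkler. Ring routing and wavelength translation. *Proceedings of SODA*, 333-341, 1998.
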